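# The Limits of Correcting Differential Feature Under-reporting at Unknown Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Administrative records often show a zero where an event went unrecorded, and they do so more often for some groups than for others. Akpinar, Lipton and Chouldechova correct the resulting disparities with an augmented loss and an imputation rule. Both need the reporting rates. We determine what is possible when these rates must be learned from the records themselves.

We consider binary features that are lost independently within each group, a binary outcome with linear or logistic risk, and an otherwise unrestricted population with full support. The observed distribution determines a weighted hypergraph on the features, with an associated matrix $L$. Suppose that all coefficients $\beta_j$ are non-zero and all reporting rates are below one. Then $v^\top\beta$ is identified exactly when $v$ lies in the range of $L$, and a feature's reporting rates are identified exactly when its coefficient is. For a fixed number of features, and away from the boundary of the parameter space, the minimax mean squared error from $n$ records is $v^\top(I+nL)^{-1}v$ up to constant factors. For linear outcomes with Gaussian noise, the same criterion separates a worst-case error of order $n^{-1/2}$ from one of order $n^{-1/4}$. Finally, with two equally large groups and arbitrarily small rates, no mitigation method has a better worst-case excess selection rate than a lottery, even with unlimited data.

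## 1 Introduction

Public agencies train risk models on records of the services they fund. A treatment that was paid for privately leaves no trace in such records. The corresponding field reads zero, as it does for a person who never needed care. Akpinar, Lipton and Chouldechova [2] call this differential feature under-reporting and show that it distorts the rates at which groups are flagged as high risk. They propose an augmented loss for training and an imputation value for prediction. Both take as input the probability that a non-zero entry is recorded.

With missingness indicators, these reporting rates are found by counting. Without indicators, they are a central difficulty. The estimator in [2] is valid when the outcome and the other features reveal which entries are truly non-zero, as they do for noiseless outcomes. Otherwise it is biased, and known examples of non-identification [10, 16, 17] suggest that little more can be done.

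We show that a linear or logistic risk model, the two forms used in [2], often supplies the missing information. We also determine when it does not. Our setting has binary features, full support, and losses that are independent within groups.

First, for binary outcomes, we give a necessary and sufficient condition for identification, assuming non-zero coefficients and rates below one (Theorem 3). Two features never suffice, and three generically do. Second, we prove matching lower and upper bounds on the estimation error, for fixed dimension and away from the boundary (Theorem 6). One formula covers identified, weakly identified and unidentified problems. Third, for Gaussian outcome noise, we show that failure of the same condition squares the worst-case sample size (Theorem 8). Lastly, we construct two populations with the same observed distribution and opposite true disparities (Theorem 9).

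## 2 Background and related work

*Identification of reporting rates.* Zhou et al. [17] show that known rates identify the clean distribution, while the rates themselves are in general unidentified. Phung et al. [10] prove nonparametric non-identification and use proxies for the missingness indicator. Elkan and Noto [7] recover a rate under a separability condition. We use neither proxies nor separability.

*A single misclassified regressor.* The closest work concerns one error-prone binary variable. Xia and Gustafson [16] study one-sided errors, and obtain identification for non-binary responses but only partial identification for binary ones. Adams et al. [1] identify the rate from a second measurement or from a parametric model for the true exposure. Other approaches use an instrument [9] or a third-moment restriction on the regression error [5]. We allow every feature to be under-reported at its own unknown rate in every group, and we do not model the feature distribution. We are not aware of an earlier exact criterion or minimax bound for this setting. Recent minimax results for logistic regression with missing covariates [11] concern entries that are marked as missing.

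*Additive noise.* Geary [8] recovered regression slopes under additive errors from higher cumulants. Reiersøl [12] characterized identification for one regressor, and Ben-Moshe [3] for several. We borrow Geary's idea of finding quantities that the noise does not contaminate. Under-reporting is not independent additive noise, so ordinary cumulants must be replaced. The replacements are the cluster coefficients of statistical mechanics [13].

*Other tools.* Our estimation bounds use Le Cam's two-point method [15] and a modulus of continuity in the sense of Donoho and Liu [6]. Odd cycles, which appear in Corollary 7, also govern identification in single-factor models [14]. Rates of order $n^{-1/4}$ are familiar from finite mixtures [4].

## 3 Problem setup

*Setting.* Let $G$ be an observed group label with finitely many values, $Z\in\{0,1\}^d$ the true features, and $Y\in\{0,1\}$ the outcome. We assume
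$$P(Y=1\mid Z,G=g)=\phi(\alpha_g+\beta^\top Z),$$
where the link is known and is either linear, $\phi(u)=u$, or logistic, $\phi(u)=1/(1+e^{-u})$. As in [2], the recorded features are $X=Z\odot\xi$. Given $(Z,Y)$ and $G=g$, the entries $\xi_j$ are independent Bernoulli variables with unknown *reporting rates* $m_j^g\in(0,1]$. We write $\lambda_j^g=(1-m_j^g)/m_j^g$. We observe $n$ independent copies of $(G,X,Y)$.

A *population* $\theta$ consists of the rates and a law of $(G,Z,Y)$ that satisfies the model and gives every cell $(g,z,y)$ positive probability. Its observed law is $P_\theta$. A quantity is *identified* at $\theta$ if it has the same value in all populations with observed law $P_\theta$. We call $\theta$ *interior* if all $\beta_j\ne0$ and all $m_j^g<1$. For $T\subseteq[d]$, we write $\mathbf 1_T$ for its indicator vector and $b(T)=\sum_{j\in T}b_j$. We drop the superscript $g$ when working within one group.

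*Why binary features.* Counts are easier. Suppose that $Z_j\geq0$ takes at least two positive values, again with full support. Consider the records in one group whose other features are recorded at fixed positive values. Those with $X_j>0$ determine $\beta_j$ and the risk $h_0$ at $Z_j=0$, which is the row omission argument of [2]. If $\beta_j\neq0$, the rate then follows from
$$\mathbb E[(Y-h_0)1\{X_j=0\}]=\lambda_j\,\mathbb E[(Y-h_0)1\{X_j>0\}].$$
For a binary feature, the first step is unavailable.

*The existing rate estimator.* The estimator in [2] averages an estimate of $P(X_1=1\mid X_2,\dots,X_d,Y)$ over records with $X_1=1$. This probability equals $m_1\pi$, where $\pi=P(Z_1=1\mid X_2,\dots,X_d,Y)$. Even if it is known exactly, the average converges to $m_1\mathbb E[\pi^2]/\mathbb E[\pi]$. Under full support $\pi<1$, so the limit is strictly below $m_1$.

*Excess selection rates.* Following [2], suppose that a share $C$ of all individuals is to be selected. The excess selection rate $\Delta(g,C)$ of a rule is its selection rate in group $g$, minus the rate obtained by selecting the share $C$ with the highest true risk.

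## 4 What under-reported data identify

*Interaction coefficients.* We compute with polynomials in $t_1,\dots,t_d$ under the rule $t_j^2=0$, and write $t^A=\prod_{j\in A}t_j$. A polynomial without constant term is then nilpotent, so the power series for $\exp$, $\log$ and reciprocals are finite sums.

Let $S(x)=\{j:x_j=0\}$. Within one group, set
$$N_y=\sum_{A\subseteq[d]}P(S(X)=A,\,Y=y)\,t^A,\qquad \mu=P(Y=1\mid S(X)=\emptyset).$$
For the linear link, define
$$F=N_0+N_1,\qquad D=\mu-N_1/F.$$
For the logistic link, define
$$F=N_0,\qquad D=\log\frac{N_0}{N_0(0)}-\log\frac{N_1}{N_1(0)}.$$
In both cases let $c=\log(F/F(0))$. The coefficients of $t^T$ in $c$ and $D$ are denoted $c_T$ and $D_T$, and both are observable.

Let $\kappa$ be the polynomial $c$ computed from $Z$ in place of $X$. It depends only on the *reference law*. This is the law of $Z$ under the linear link, and the law of $Z$ given $Y=0$ under the logistic link. Finally, put $\psi(u)=u$ for the linear link and $\psi(u)=1-e^{-u}$ for the logistic link.

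**Lemma 1 (Effect of under-reporting).** *In every group of every population, $\kappa_j>0$ and*
$$c_T=\frac{\kappa_T}{\prod_{j\in T}m_j},\qquad D_T=\psi(\beta(T))\,c_T\qquad\text{for }|T|\ge2,\tag{1}$$
$$c_j=\lambda_j+\frac{\kappa_j}{m_j},\qquad D_j=\psi(\beta_j)(c_j-\lambda_j)\qquad\text{for }j\in[d].\tag{2}$$

The rates are absent from the second equation in (1), so each non-zero interaction reveals one sum of coefficients. For example, take the linear link and put
$$f_A=\frac{P(S(X)=A)}{P(S(X)=\emptyset)},\qquad r_A=\mu-P(Y=1\mid S(X)=A).$$
Whenever the denominators are non-zero, the lemma gives
$$\beta_i+\beta_j=\frac{f_{ij}r_{ij}-f_if_j(r_i+r_j)}{f_{ij}-f_if_j},\qquad \lambda_j=f_j\Big(1-\frac{r_j}{\beta_j}\Big).$$

**Definition 2 (Interaction hypergraph).** Let $\mathcal H$ be the family of sets $T$ with $|T|\ge2$ and $c_T^g\ne0$ for some group $g$. Define
$$L=\sum_g\sum_{|T|\ge2}(c_T^g)^2\,\mathbf 1_T\mathbf 1_T^\top .$$

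The range of $L$ is the span of $\{\mathbf 1_T:T\in\mathcal H\}$. By (1), $\mathcal H$ does not depend on the rates. The next theorem shows that the data reveal no further linear combination of coefficients.

**Theorem 3 (Exact identification).** *Let $\theta$ be a population.*

1. *Any population $\theta'$ with the same observed law satisfies $\beta'-\beta\in\ker L$.*
2. *If $\theta$ is interior, every sufficiently small vector in $\ker L$ arises in this way.*
3. *If $\theta$ is interior, $v^\top\beta$ is identified if and only if $v\in\operatorname{range}L$. The rate $m_j^g$ is identified if and only if $e_j\in\operatorname{range}L$. The whole population is identified if and only if $L$ is nonsingular.*

Outside knowledge is easy to add. If one rate $m_j^g$ is known, (2) determines $\beta_j$, which has the effect of adding $\{j\}$ to $\mathcal H$.

*Examples.* An *Ising law* gives the zero set $A$ a probability proportional to
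$$\exp\Big(\sum_{j\in A}h_j+\sum_{\{i,j\}\subseteq A}J_{ij}\Big).$$
Its graph $\Gamma$ has an edge wherever $J_{ij}\ne0$. We use these laws only as examples. The analyst does not assume this form.

**Corollary 4.** *The following hold for interior populations under either link.*

1. *If $d\le2$, no individual coefficient or rate is identified. If $d\ge3$, all are identified outside a Lebesgue-null set of reference laws.*
2. *Suppose that all groups have the same Ising reference law. Then the coefficient and rates of feature $j$ are identified if and only if its component in $\Gamma$ has at least three vertices.*
3. *Every family of subsets of $[d]$ of size at least two is the hypergraph of some interior population.*

The last part shows that dependence between features is not enough. If $\mathcal H$ is a connected bipartite graph, we can raise the coefficients on one side and lower them on the other. No rate is then identified, however many features there are.

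*Dependent losses.* Independence of the entries of $\xi$ cannot simply be dropped.

**Proposition 5.** *Let $\theta$ be interior with all $\beta_j>0$. Allow $\xi$ to have any law within each group, still independent of $(Z,Y)$. Then every $\beta'$ in a neighborhood of $\beta$ is compatible with $P_\theta$, whatever $L$ is.*

*Take-away.* Under-reporting shifts the first-order coefficients $c_j$ but only rescales the interactions. The data identify the sums of regression coefficients over interacting sets. A feature's rates can be learned exactly when these sums isolate its coefficient.

## 5 Lower bounds on estimation

*Binary outcomes.* Identification says nothing about how much data is needed. The weights in $L$ answer this question. Let $\Theta_\eta$ be the set of populations in which all cell probabilities of $(G,Z,Y)$, all rates and all $|\beta_j|$ are at least $\eta>0$. Let $\Theta_\eta(L)$ consist of those with a given matrix $L$.

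**Theorem 6 (Minimax error).** *Let $L$ be the matrix of a population in $\Theta_{2\eta}$ whose rates are at most $1-\eta$. Under either link, for all $n\geq1$, $v\in\mathbb R^d$, $j$ and $g$,*
$$\inf_{\hat u}\sup_{\Theta_\eta(L)}\mathbb E(\hat u-v^\top\beta)^2\asymp v^\top(I+nL)^{-1}v,$$
$$\inf_{\hat m}\sup_{\Theta_\eta(L)}\mathbb E(\hat m-m_j^g)^2\asymp\big[(I+nL)^{-1}\big]_{jj}.$$
*The implied constants depend only on $d$, $\eta$ and the number of groups. One estimator, which uses $\eta$ but not $L$, attains all the upper bounds.*

With known rates, (2) gives mean squared error $O(1/n)$ for every $L$. With unknown rates, an eigenvector of $L$ with eigenvalue $\ell$ has effective sample size $n\ell$. The constants are uniform in $L$, so the theorem also describes the approach to non-identification.

**Corollary 7 (Weak dependence).** *Let all groups have the Ising reference law with couplings $\tau J_{ij}$, where $\Gamma$ is connected and $d\ge3$. Fix all other parameters so that the population is interior. For small $\tau>0$, the minimax error in Theorem 6, for each coefficient and each rate, is of order*
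$$\frac1{1+n\tau^2}\quad\text{if }\Gamma\text{ has an odd cycle},\qquad \frac1{1+n\tau^4}\quad\text{if }\Gamma\text{ is bipartite}.$$
*The constants do not depend on $n$ or $\tau$.*

Thus three weakly dependent features need on the order of $\tau^{-2}$ records if they form a triangle, and $\tau^{-4}$ if they form a chain.

*Gaussian outcomes.* The appendix of [2] considers
$$Y=\alpha_G+\beta^\top Z+\varepsilon\tag{3}$$
with a common intercept and independent Gaussian noise. We take $\varepsilon\sim\mathcal N(0,1)$. Conditional variances now carry extra information, and identification is expected from [5, 16]. The hypergraph still determines the worst-case rate.

**Theorem 8 (Gaussian noise).** *Fix a law of $(G,Z)$ with cell probabilities at least $2\eta$, and rates in $[2\eta,1)$. Let $Q$ be the resulting law of $(G,X)$, and compute $L$ from $Q$ as for the linear link. Consider all models (3) in which $(G,X)$ has law $Q$, the rates and the cell probabilities of $(G,Z)$ are at least $\eta$, and all $|\alpha_g|,|\beta_j|\le1$. For fixed $v\ne0$, the minimax root mean squared error for $v^\top\beta$ over this class is of order*
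$$n^{-1/2}\quad\text{if }v\in\operatorname{range}L,\qquad n^{-1/4}\quad\text{otherwise}.$$

This class allows small coefficients. The lower bound in the second case uses coefficients of order $n^{-1/4}$.

## 6 Limits on repairing selection rate disparity

One might hope to repair selection rates without identifying the parameters. In general this is impossible. A *mitigation method* is any procedure that receives $C$ and either a sample or the exact observed law, and returns a selection rule based on $(G,X)$. Both the procedure and the rule may be randomized.

**Theorem 9 (Opposite disparities from the same data).** *Let $\underline m,\epsilon\in(0,1)$. There are two populations with the same observed law, and a share $C\in[(1-\epsilon)/2,1/2]$, with the following properties.*

1. *Each has two equally likely groups, two features, a linear link with a common intercept, and rates at least $\underline m$. In each, only one feature is under-reported.*
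2. *Ranking by true risk selects group 1 more often in the first population, and group 0 more often in the second.*
3. *In at least one of them, any given mitigation method has*
$$\mathbb E|\Delta(0,C)|\ \ge\ \frac{1-\epsilon}{2}\cdot\frac{1-\underline m}{1+\underline m}.$$

The feature distributions in this example differ between groups, and the analyst does not know which feature is under-reported. Even if every rate is at least one half, the unavoidable error can approach $1/6$. As $\underline m$ and $\epsilon$ tend to zero, it approaches $1/2$. With equally large groups, a lottery always has $|\Delta|\le\min(C,1-C)\le1/2$. Hence no method improves on the lottery's worst case over populations and shares $C$.

## 7 Discussion

For binary features and outcomes, the rate estimator of [2] can be replaced by a consistent one whenever $L$ is nonsingular and the coefficients are non-zero. This requires neither validation data nor separability. Theorems 3 and 6 show that, at interior populations, no method can identify more or estimate faster by more than a constant factor. Since $L$ is a function of the observed law, its estimate indicates which coefficients need outside information.

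The results have limitations. The constants in Theorem 6 depend on $d$, and we make no claim for growing dimension. The coefficients $c_T$ involve records with few zeros, which may be rare. The positive results require a correct link and independent losses. Features that come from one insurer are likely to be lost together, and Proposition 5 shows that unrestricted dependence can destroy identification. We report no experiments. Applying these formulas where their assumptions fail could introduce new disparities.

## Appendix A. Summary of assumptions

All results concern binary features with full support and observed groups.

| Result | Outcome | Losses within a group | Further conditions |
|---|---|---|---|
| Lemma 1, Theorem 3(1) | binary, either link | independent | none |
| Theorem 3(2, 3), Corollary 4 | binary, either link | independent | interior |
| Proposition 5 | binary, either link | alternatives may be dependent | interior, all $\beta_j>0$ |
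| Theorem 6, Corollary 7 | binary, either link | independent | fixed $d$, margin $\eta$ |
| Theorem 8 | linear, Gaussian noise | independent | fixed $Q$, margin $\eta$, bounded coefficients |
| Theorem 9 | binary, linear link | independent | explicit example |

## Appendix B. Proofs

We use Le Cam's bound in the following form [15, Chapter 2]. Suppose that two sample laws have total variation distance at most $1/2$, and a real parameter differs between them by $\gamma$. Then every estimator has mean squared error at least $\gamma^2/16$ under one of them.

Let $\Psi$ send a positive law on $\{0,1\}^d\times\{0,1\}$ to its triple $(\mu,c,D)$. Neither $c$ nor $D$ has a constant term. The inverse of $\Psi$ is obtained by normalizing
$$(N_0,N_1)\propto\begin{cases}\big((1-\mu+D)e^c,\ (\mu-D)e^c\big)&\text{(linear)},\\ \big((1-\mu)e^c,\ \mu e^{c-D}\big)&\text{(logistic)}.\end{cases}$$
So $\Psi$ is a diffeomorphism from the open simplex onto the open set of triples for which all coefficients on the right are positive. In particular, $\Psi$ and $\Psi^{-1}$ are Lipschitz on compact subsets of their domains.

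### Lemma 1

Rescaling the variables $t_j$ preserves products, so it commutes with $\log$. The linear map $\partial_\beta$ defined by $\partial_\beta t^A=\beta(A)t^A$ satisfies the product rule, so $\partial_\beta\log(F/F(0))=(\partial_\beta F)/F$.

Let $(\mu^Z,\kappa,D^Z)$ be the triple of a positive law of $(Z,Y)$. We claim that this law satisfies the regression model if and only if
$$\mu^Z=\phi(\alpha+\beta([d])),\qquad D^Z_T=\psi(\beta(T))\,\kappa_T\quad\text{for all }T\ne\emptyset.\tag{4}$$
The first condition is the model at $Z=(1,\dots,1)$. Given this condition, the linear model says that $N_1^Z=\mu^ZF^Z-\partial_\beta F^Z$. This is equivalent to $D^Z=\partial_\beta\kappa$. The logistic model says that
$$\frac{N_1^Z(t)}{N_1^Z(0)}=\frac{N_0^Z(e^{-\beta_1}t_1,\dots,e^{-\beta_d}t_d)}{N_0^Z(0)}.$$
Taking logarithms, this is equivalent to $D^Z_T=(1-e^{-\beta(T)})\kappa_T$ for all $T$. This proves the claim.

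Next, write $t/m=(t_1/m_1,\dots,t_d/m_d)$. Since $t_j(m_j+(1-m_j)t_j)=m_jt_j$,
$$\mathbb E[t^{S(X)}\mid S(Z)=A,Y]=t^A\prod_{j\notin A}\big(m_j+(1-m_j)t_j\big)=(t/m)^A\prod_{j=1}^d m_j(1+\lambda_jt_j).$$
Hence $N_y(t)=N_y^Z(t/m)\prod_jm_j(1+\lambda_jt_j)$ for both values of $y$. The product cancels from $\mu$ and $D$, and $\log(1+\lambda_jt_j)=\lambda_jt_j$. Therefore
$$\mu=\mu^Z,\qquad c(t)=\kappa(t/m)+\sum_j\lambda_jt_j,\qquad D(t)=D^Z(t/m).\tag{5}$$
Comparing coefficients in (4) and (5) gives (1) and (2). Finally, $\kappa_j$ is the ratio of the reference probabilities of the zero sets $\{j\}$ and $\emptyset$, so it is positive. ∎

### A family of alternatives

**Lemma B.1.** *Let $\theta$ be interior. For all sufficiently small $b\in\mathbb R^d$ there is a population $\theta_b$ with coefficients $\beta+b$. It is jointly continuous in $(\theta,b)$, and $\theta_0=\theta$. It has the same law of $G$ as $\theta$, and the same $\mu$, $c$ and $D_1,\dots,D_d$ in every group. Its rates and remaining coordinates are given by*
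$$\lambda_j'=c_j-\frac{D_j}{\psi(\beta_j+b_j)},\qquad D_T'=\psi(\beta(T)+b(T))\,c_T\quad(|T|\ge2).\tag{6}$$

*Proof.* Keep the law of $G$, and put $\beta'=\beta+b$ and $\alpha_g'=\alpha_g-b([d])$. In each group, define $\lambda'_j$ by (6) and set
$$m_j'=\frac1{1+\lambda_j'},\qquad\kappa_j'=m_j'(c_j-\lambda_j'),\qquad\kappa_T'=c_T\prod_{j\in T}m_j'\quad(|T|\ge2).$$
Give $(Z,Y)$ the law $\Psi^{-1}\big(\mu,\kappa',\sum_T\psi(\beta'(T))\kappa_T't^T\big)$.

At $b=0$ these formulas return $\theta$, by Lemma 1. They are continuous near $b=0$ because $\beta_j\ne0$. Thus, for small $b$, the rates stay in $(0,1)$ and the triple stays in the open domain of $\Psi^{-1}$. The new law satisfies the regression model by (4), and (5) gives the stated observed coordinates. ∎

All intercepts move by the same amount, so this construction also preserves a common intercept.

### Theorem 3

Since $b^\top Lb=\sum_{g}\sum_{|T|\geq 2}(c_T^g)^2b(T)^2$, the kernel of $L$ consists of the vectors $b$ with $b(T)=0$ for all $T\in\mathcal H$.

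Populations with the same observed law have the same $c$ and $D$. As $\psi$ is injective, (1) gives $\beta'(T)=\beta(T)$ for all $T\in\mathcal H$. This proves part 1. If $b\in\ker L$ is small, (6) gives $D'_T=D_T$ for all $T$. Hence $P_{\theta_b}=P_\theta$, which proves part 2.

The range of $L$ is the orthogonal complement of its kernel, so the criterion for $v^\top\beta$ follows. If $e_j\in\operatorname{range}L$, then $\beta_j$ is identified, and so is $\lambda_j=c_j-D_j/\psi(\beta_j)$ in every group. Otherwise some small $b\in\ker L$ has $b_j\ne0$. We have $D_j\ne0$ by (2), so (6) gives $\lambda_j'\ne\lambda_j$ in every group.

If $L$ is nonsingular, all rates are identified, and (5) then determines the law of $(Z,Y)$ in each group. If $L$ is singular, $\beta$ is not identified. ∎

### Corollary 4

*Part 1.* If $d\le2$, the range of $L$ is either $\{0\}$ or the span of $(1,1)$. Neither contains a coordinate vector. For $d\ge3$, each equation $\kappa_{ij}=0$ is a non-trivial polynomial condition on the reference law. Outside a null set, therefore, every pair belongs to $\mathcal H$. The equations $b_i+b_j=0$ for all pairs force $b=0$.

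*Part 2.* Put $o_j=e^{h_j}$ and $u_{ij}=e^{J_{ij}}-1$. Then
$$\frac{F^Z}{F^Z(0)}=\sum_At^A\prod_{j\in A}o_j\prod_{\{i,j\}\subseteq A}(1+u_{ij}).$$
Expanding the logarithm gives
$$\kappa_{ij}=o_io_ju_{ij},\qquad\kappa_{ikl}=o_io_ko_l\,(u_{ik}u_{kl}+u_{ik}u_{il}+u_{kl}u_{il}+u_{ik}u_{kl}u_{il}).\tag{7}$$
The polynomial $F^Z$ factors over the components of $\Gamma$, so every member of $\mathcal H$ lies within one component. Components of size one or two are then unidentified, as in part 1.

A larger component contains two edges $ik$ and $kl$. Let $b\in\ker L$. If $il$ is also an edge, the three pair equations force $b_l=0$. If it is not, (7) gives $\kappa_{ikl}\ne0$. Then $b_i+b_k+b_l=0=b_i+b_k$, and again $b_l=0$. The pair equations now force $b=0$ on the whole component.

*Part 3.* Given the family $\mathcal H$, take the reference law with $F^Z\propto\exp(\sum_jt_j+\sum_{T\in\mathcal H}t^T)$. All its coefficients are positive. Choose $\alpha_g=1/4$, $\beta_j=1/(2d)$ and $m_j^g=1/2$. The population is interior, and by (1) its hypergraph is $\mathcal H$. ∎

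### Proposition 5

Work within one group and order $\{0,1\}^d$ coordinatewise. For any law of $\xi$,
$$P(X\ge x,Y=y)=P(\xi\ge x)\,P(Z\ge x,Y=y).$$
By Möbius inversion these numbers determine the observed law. It therefore suffices to preserve $P(X\ge x)$ and $q(x)=P(Y=1\mid Z\ge x)$ for every $x$.

Let $p$ be the law of $Z$ and $h$ its risk function. Put $h'(z)=\phi(\alpha'+\beta'^\top z)$, where $\alpha'$ is chosen so that $h'=h$ at the all-ones vector $\mathbf 1$. We seek a law $p'$ with
$$\sum_{z\ge x}p'(z)\big(h'(z)-q(x)\big)=0\qquad\text{for all }x.$$
The equation for $x=\mathbf 1$ holds automatically. For every other $x$, positivity of $\beta$ and full support give $h(x)<q(x)$. So the coefficient of $p'(x)$ is non-zero when $\beta'$ is near $\beta$.

Set $p'(\mathbf 1)=p(\mathbf 1)$, solve for $p'(x)$ in decreasing order of the number of ones, and normalize. The solution is continuous in $\beta'$ and equals $p$ at $\beta$. Hence $p'>0$ and $0<h'<1$ nearby.

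Finally, define the new law of $\xi$ by $P'(\xi\ge x)=P(X\ge x)/P'(Z\ge x)$. Möbius inversion gives a signed measure of total mass one that is continuous in $\beta'$. At $\beta$ it is the original product law, which is strictly positive. It is therefore a probability law for $\beta'$ near $\beta$. ∎

### Theorem 6

Throughout, $K$ is a constant that depends only on $d$, $\eta$ and the number of groups, and may change from line to line. Norms of laws are Euclidean norms of probability vectors.

The set $\Theta_\eta$ is compact, and $\beta$ is bounded on it. Every observed cell has probability at least $\eta^{d+1}$, because a record is left unchanged with probability at least $\eta^d$. Thus $\Psi$ and $\Psi^{-1}$ are $K$-Lipschitz on the within-group observed laws and their triples. Also, $1/K\le\psi'\le K$ on the relevant bounded interval.

*Upper bound.* Let $\hat P$ be the empirical law, and let $\hat\theta$ minimize $\|P_{\theta'}-\hat P\|$ over $\theta'\in\Theta_\eta$. For a true population $\theta\in\Theta_\eta(L)$, put $\delta=\|P_{\hat\theta}-P_\theta\|$ and $b=\hat\beta-\beta$. Then $\delta\le2\|\hat P-P_\theta\|$, so $\mathbb E\delta^2\le4/n$.

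Let hats denote the coordinates of $P_{\hat\theta}$. Applying (1) to both populations gives, in each group and for $|T|\ge2$,
$$c_T\big(\psi(\hat\beta(T))-\psi(\beta(T))\big)=(\hat D_T-D_T)-\psi(\hat\beta(T))(\hat c_T-c_T).$$
Hence $|c_T\,b(T)|\le K\delta$, and so $b^\top Lb\le K\delta^2$. Since $\|b\|\le K$, we obtain $\mathbb E[b^\top(I+nL)b]\le K$. The Cauchy–Schwarz inequality gives
$$(v^\top b)^2\le\big(v^\top(I+nL)^{-1}v\big)\big(b^\top(I+nL)b\big),$$
and taking expectations proves the first upper bound.

For the rates, $1/\psi$ is Lipschitz on $\{\eta\le|u|\le K\}$. So (2) gives
$$|\hat m_j-m_j|\le|\hat\lambda_j-\lambda_j|\le K(\delta+|b_j|).$$
The contribution of $\delta$ is absorbed because $[(I+nL)^{-1}]_{jj}\ge1/(1+n\|L\|)\ge1/(Kn)$.

*Lower bound.* The populations in $\Theta_{2\eta}$ with rates at most $1-\eta$ form a compact set of interior populations. By the joint continuity in Lemma B.1, there is a constant $\epsilon_0>0$ such that $\theta_b$ is defined and belongs to $\Theta_\eta$ for all such $\theta$ and all $\|b\|\le\epsilon_0$.

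Take $\theta$ as in the statement. The population $\theta_b$ has the same $c$, so it belongs to $\Theta_\eta(L)$. By (6) and the Lipschitz property of $\Psi^{-1}$,
$$\mathrm{KL}(P_{\theta_b}\|P_\theta)\le\chi^2(P_{\theta_b}\|P_\theta)\le\eta^{-(d+1)}\|P_{\theta_b}-P_\theta\|^2\le K\,b^\top Lb.$$
For $v\ne0$, put $R=v^\top(I+nL)^{-1}v$ and choose
$$b=\epsilon R^{-1/2}(I+nL)^{-1}v.$$
Then $\|b\|^2+nb^\top Lb=\epsilon^2$ and $v^\top b=\epsilon\sqrt R$. For a small constant $\epsilon\le\epsilon_0$, the two $n$-sample laws have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's bound gives mean squared error at least $\epsilon^2R/16$.

For a rate, take $v=e_j$. Equations (2) and (6) give
$$|m_j'-m_j|=m_jm_j'\cdot\frac{\kappa_j}{m_j}\cdot\frac{|\psi(\beta_j+b_j)-\psi(\beta_j)|}{|\psi(\beta_j+b_j)|}\ge\frac{|b_j|}K,$$
where we used $m_j',\kappa_j\ge\eta$. The same pair of populations proves the second lower bound. ∎

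### Corollary 7

For small $\tau$, the hypotheses of Theorem 6 hold with a single $\eta$. The rates are fixed, so $c_T^g$ and $\kappa_T$ have the same order for $|T|\geq2$.

At $\tau=0$, we have $F^Z/F^Z(0)=\prod_k(1+o_kt_k)$. Its derivative in $\tau$ at zero is this product multiplied by $\sum_{i<j}J_{ij}o_io_jt_it_j$. Therefore
$$\kappa=\sum_jo_jt_j+\tau\sum_{i<j}J_{ij}o_io_jt_it_j+O(\tau^2),$$
and $\kappa_T=O(\tau^2)$ for $|T|\ge3$. By (7), $|\kappa_{ij}|\asymp\tau$ on edges, $\kappa_{ij}=0$ on non-edges, and $|\kappa_{ikl}|\asymp\tau^2$ on induced paths with three vertices. The proof of Corollary 4(2) shows that the indicator vectors of these edges and paths span $\mathbb R^d$. Consequently,
$$b^\top Lb\asymp\tau^2\sum_{ij\in\Gamma}(b_i+b_j)^2+\tau^4\|b\|^2 .$$

If $\Gamma$ has an odd cycle, the sum over edges is positive definite, so $I+nL\asymp(1+n\tau^2)I$. If $\Gamma$ is bipartite, the sum vanishes at a vector with entries $\pm1$. Each $e_j$ has a projection of squared length $1/d$ onto this vector, so $[(I+nL)^{-1}]_{jj}\asymp1/(1+n\tau^4)$. Theorem 6 completes the proof. ∎

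### Theorem 8

*The case $v\in\operatorname{range}L$.* For the linear link, the proof of Lemma 1 uses only the conditional mean of $Y$. It therefore holds for (3) with
$$N_1=\sum_A\mathbb E[Y1\{S(X)=A\}]\,t^A,\qquad\mu=\mathbb E[Y\mid S(X)=\emptyset],$$
and $F$ computed from $Q$. For each $T\in\mathcal H$, choose a group with $c_T\ne0$. Then $\beta(T)=D_T/c_T$ is a linear combination of the moments $\mathbb E[Y1\{G=g,S(X)=A\}]$, with weights determined by $Q$. The same is then true of $v^\top\beta$, so sample moments give mean squared error $O(1/n)$.

For the lower bound, keep the given feature law and rates, set the intercepts to zero, and compare $\beta=0$ with $\beta=\epsilon v/\sqrt n$. Even if $Z$ is revealed, the $n$-sample divergence is $O(\epsilon^2)$. Le Cam's bound applies for a small constant $\epsilon$.

*Lower bound for $v\notin\operatorname{range}L$.* Form a binary-outcome population $\theta$ with the given feature law and rates, the linear link, $\alpha_g=1/4$ and $\beta_j=1/(2d)$. It is interior. Fix $b\in\ker L$ with $v^\top b\ne0$, small enough that the feature cells and rates of $\theta_b$ are at least $\eta$. By the proof of Theorem 3, $\theta$ and $\theta_b$ have the same $Q$ and the same function
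$$r(G,X)=\mathbb E[\alpha_G+\beta^\top Z\mid G,X].$$

Multiply the intercepts and coefficients of both populations by $s=n^{-1/4}/2$, and generate $Y$ from (3). Both models belong to the class. In each of them, given $(G,X)$,
$$Y=s\,r(G,X)+sU+\varepsilon,\qquad\mathbb EU=0,\quad|U|\le1,$$
with $\varepsilon$ independent of $U$. Let $U'$ be an independent copy of $U$. The $\chi^2$-divergence of this conditional law from $\mathcal N(sr,1)$ equals
$$\mathbb Ee^{s^2UU'}-1\le s^4,$$
since $e^u\le1+u+u^2$ for $|u|\le1$.

The squared Hellinger distance $H^2=\int(\sqrt p-\sqrt q)^2$ is at most $\chi^2$. By the triangle inequality, the two observed laws satisfy $H^2\le4s^4$. Their $n$-sample laws then satisfy $H^2\le4ns^4=1/4$, so their total variation distance is at most $1/2$. The targets differ by $s|v^\top b|$, and Le Cam's bound gives root mean squared error at least of order $n^{-1/4}$.

*Upper bound for any $v$.* Fix a group and a feature $j$, and let $w=P(Z_j=0\mid S(X)=\{j\})$. If $p_A$ denotes the probability of the true zero set $A$, then
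$$w=\frac{p_{\{j\}}}{p_{\{j\}}+(1-m_j)p_\emptyset}\ge\eta.$$
On the event $S(X)=\{j\}$, all other true features equal one. Hence
$$M:=\mathbb E[Y\mid S(X)=\emptyset]-\mathbb E[Y\mid S(X)=\{j\}]=\beta_jw,$$
$$V:=\operatorname{Var}(Y\mid S(X)=\{j\})-1+M^2=\beta_j^2w.$$
Estimate the conditional moments by sample moments divided by the known cell probabilities of $Q$, and clip them to their bounded ranges. This estimates $(M,V)$ with expected error $O(n^{-1/2})$.

Choose $(\hat\beta_j,\hat w)\in[-1,1]\times[\eta,1]$ so that $(\hat\beta_j\hat w,\hat\beta_j^2\hat w)$ is closest to this estimate in the maximum norm. Its distance $\delta$ from $(M,V)$ satisfies $\mathbb E\delta=O(n^{-1/2})$. The identity
$$\beta_jw(\hat\beta_j-\beta_j)=\hat\beta_j(\beta_jw-\hat\beta_j\hat w)+(\hat\beta_j^2\hat w-\beta_j^2w)$$
gives $\eta|\beta_j||\hat\beta_j-\beta_j|\le2\delta$. Exchanging the two pairs gives $\eta|\hat\beta_j||\hat\beta_j-\beta_j|\le2\delta$. Adding these yields $\eta(\hat\beta_j-\beta_j)^2\le4\delta$. Thus every coordinate, and hence $v^\top\beta$, is estimated with mean squared error $O(n^{-1/2})$. ∎

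### Theorem 9

Put $s=\underline m/(1+\underline m)<1/2$ and $\bar s=1-s$. Both populations have intercept $1/4$ and features that are independent within groups. The last two columns below list the probabilities that features 1 and 2 equal zero.

| | $\beta$ | Group 0 | Group 1 |
|---|---|---|---|
| True features in population A | $(\bar s,s)/2$ | $(s\epsilon,\ \bar s)$ | $(s,\ \bar s\epsilon)$ |
| True features in population B | $(s,\bar s)/2$ | $(\bar s\epsilon,\ s)$ | $(\bar s,\ s\epsilon)$ |
| Recorded features in both | | $(\bar s\epsilon,\ \bar s)$ | $(\bar s,\ \bar s\epsilon)$ |

All risks lie in $[1/4,3/4]$, so both populations have full support. In A, the last row is obtained by reporting feature 2 fully and feature 1 at rates
$$m_1^0=\frac{1-\bar s\epsilon}{1-s\epsilon},\qquad m_1^1=\frac s{\bar s}=\underline m.$$
Both rates lie in $[\underline m,1)$. Population B is obtained from A by exchanging the two groups and the two features, which leaves the last row unchanged. So the laws of $(G,X)$ agree.

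By independence,
$$P(Y=1\mid G,X)=\frac34-\sum_{j:X_j=0}\frac{\beta_j\,P(Z_j=0\mid G)}{P(X_j=0\mid G)}.$$
The table shows that each numerator is the same in A and B. Hence the observed laws agree.

In both populations, the highest true risk occurs exactly at $Z=(1,1)$. In A, this event has probability $a_0=s(1-s\epsilon)$ in group 0 and $a_1=\bar s(1-\bar s\epsilon)$ in group 1. In B, the two probabilities are exchanged. Take
$$C=\frac{a_0+a_1}2=\frac{1-\epsilon(s^2+\bar s^2)}2\in\Big[\frac{1-\epsilon}2,\frac12\Big].$$
Ranking by true risk then selects exactly the individuals with $Z=(1,1)$, and
$$a_1-a_0=(1-2s)(1-\epsilon)=(1-\epsilon)\frac{1-\underline m}{1+\underline m}>0.$$
This proves parts 1 and 2.

Let $a$ be the selection rate that a mitigation method produces in group 0. It has the same distribution in both populations. Its excess selection rate is $a-a_0$ in A and $a-a_1$ in B. Since $\mathbb E|a-a_0|+\mathbb E|a-a_1|\ge a_1-a_0$, part 3 follows. ∎
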